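\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\PP}{{\mathcal N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ac}{\operatorname{ac}}
\newcommand{\var}{\operatorname{Var}}
\numberwithin{equation}{section}

\title{Wishart processes are maximally far\\ from infinite divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The large deviations of Wishart processes of size $m\geq 2$ were obtained by
Donati-Martin without the infinite divisibility that is available when $m=1$.
We prove two lower bounds which show that this property cannot be recovered by
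approximation. First, for every dimension $\delta>0$ and every starting point
for which the process exists, its law on path space is at total variation
distance exactly $1-1/e$ from the infinitely divisible laws. No probability is
farther from them. Second, consider the small noise process started at $0$. If
an infinitely divisible family satisfies a large deviation principle whose rate
function lies between $a$ and $b$ times that of this process, with
$0<a\leq b<\infty$, then $b\geq ma$. The same bound holds for the value at time
$1$, and there the factor $m$ is attained.
\end{abstract}

\section{Introduction}
Write $\Sy_m$ for the real symmetric $m\times m$ matrices, $\Sy_m^+$ for the
non-negative ones, and $M'$ for the transpose of $M$. A Wishart process of
dimension $\delta>0$ (Bru \cite{Bru}) is an $\Sy_m^+$-valued weak solution of
\begin{equation}\label{sde}
dX_t=\sqrt{X_t}\,dB_t+dB_t'\sqrt{X_t}+\delta I_m\,dt,\qquad X_0=x,
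\end{equation}
where $B$ is an $m\times m$ Brownian matrix. By \cite[Theorem 2.4]{GMM}:
\begin{itemize}
\item[] a solution exists if and only if $\delta\geq m-1$, or $\delta$ is an
integer and $x$ has rank at most $\delta$.
\end{itemize}
We call such a pair $(\delta,x)$ admissible. The solution is unique in law. It
is a Feller process and, for $\Theta\in\Sy_m$ (see \cite{Bru,CFMT,GMM}),
\begin{equation}\label{cf}
E\,e^{i\tr(\Theta X_t)}=\det(I_m-2it\Theta)^{-\delta/2}
\exp\big(i\tr[x\Theta(I_m-2it\Theta)^{-1}]\big).
\end{equation}
Its law on $\C=C([0,T];\Sy_m)$ is denoted by $Q^\delta_x$.

Fix $\delta>0$ and let $X^\epsilon$ be $\epsilon^2$ times a Wishart process of
dimension $\delta/\epsilon^2$ started at $0$. Donati-Martin
\cite[Theorem 1.1]{DM} proved that $X^\epsilon$ satisfies a large deviation
principle (LDP) as $\epsilon\to0$. The speed is $\epsilon^2$, meaning that
probabilities decay like $e^{-I/\epsilon^2}$, and the good rate function is
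\begin{equation}\label{I}
I(\varphi)=\frac18\int_0^T\tr(k_s\varphi_sk_s)\,ds,\qquad
k_s\varphi_s+\varphi_sk_s=2(\dot\varphi_s-\delta I_m).
\end{equation}
Here $I(\varphi)=\infty$ unless $\varphi$ is absolutely continuous, starts at
$0$ and is positive definite for $s>0$. Take $T=1$. By
\cite[Proposition 5.2]{DM}, the contraction of $I$ to time $1$ is
\begin{equation}\label{K}
K(M)=\frac\delta2\sum_{j=1}^m\kappa(\lambda_j/\delta),\qquad
\kappa(t)=t-1-\ln t,
\end{equation}
for a positive definite $M$ with eigenvalues $\lambda_j$, and $K(M)=\infty$
otherwise.

For $m=1$ the laws $Q^\delta_x$ are infinitely divisible \cite{SW}, and one of
the proofs of the LDP in \cite{DRYZ} rests on this. The introduction of
\cite{DM} points out that the property is lost for matrices. The loss might be
thought to disappear in the small noise limit, since a Wishart matrix of large
dimension is close to a Gaussian matrix in total variation \cite{BDER,JL,RR}.
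One could then hope to replace the process by an infinitely divisible one which
is close to it, or has the same null sets, or at least has almost the same rate
function. We show that each of these hopes fails, and by how much.

We call a law on $\C$ infinitely divisible (ID) if its finite-dimensional
marginals are. For probabilities $D$ and $Q$, let $\ac(D\,|\,Q)$ be the mass of
the part of $D$ that is absolutely continuous with respect to $Q$. Then
$$d_{TV}(D,Q):=\sup_A|D(A)-Q(A)|\geq1-\ac(D\,|\,Q).$$
For any $Q$, the compound Poisson law $e^{-1}\sum_{k\geq0}Q^{*k}/k!$ is ID and
dominates $e^{-1}Q$. So no probability is at distance more than $1-1/e$ from
the ID laws. Our first result says that Wishart processes reach this bound.

\begin{theo}\label{th1}
Let $m\geq2$ and $T>0$, and let $(\delta,x)$ be admissible, with $\delta>0$.
Every ID law $D$ on $\C$ satisfies
\begin{equation}\label{main}
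\ac(D\,|\,Q^\delta_x)\leq 1/e .
\end{equation}
Consequently,
$$\min_{D\ {\rm ID}}d_{TV}(D,Q^\delta_x)=1-1/e .$$
\end{theo}

The second result compares rate functions. The ID families in it are arbitrary.
They need not be sample means, have moments, or take values in the cone.

\begin{theo}\label{th2}
Let $m\geq2$, $\delta>0$, $T=1$ and $0<a\leq b<\infty$.
\begin{itemize}
\item[i)] If a family of ID laws on $\C$ satisfies an LDP with speed
$\epsilon^2$ and a rate function $J$ such that $aI\leq J\leq bI$, then
$b\geq ma$. The same holds for ID laws on $\Sy_m$, with $K$ in place of $I$.
\item[ii)] There is a family of ID laws on $\Sy_m^+$ which satisfies an LDP with
speed $\epsilon^2$ and a good rate function $J$ such that $K\leq J\leq mK$.
\end{itemize}
\end{theo}

\noindent
{\bf Remarks:}
\begin{enumerate}
\item By scaling, Theorem \ref{th1} applies to $X^\epsilon$ for every $\epsilon$
for which this process exists. The distance does not decrease at all as the
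noise vanishes.
\item The factor $m$ is the one that appears in \cite[Proposition 5.4]{DM}. For
a Wishart matrix, making all the eigenvalues small costs $m$ times as much as
making one of them small. We shall see that, for an ID law on the cone, the
Laplace exponent of the trace cannot grow faster than that of a typical
one-dimensional compression.
\item The best factor for $K$ is thus exactly $m$. For $I$ we prove only the
lower bound, and we do not know the best factor on path space.
\end{enumerate}

The closest earlier results concern exact divisibility. L\'evy \cite{Le} showed
that the $2\times2$ Wishart law is not ID. Mayerhofer \cite{Ma} identified the
ID Wishart laws with a degenerate scale. Cuchiero, Filipovi\'c, Mayerhofer and
Teichmann \cite{CFMT} proved that an affine process on $\Sy_m^+$, $m\geq2$, is
ID only if it has no diffusion part. These results do not exclude an ID law that
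is equivalent to $Q^\delta_x$, or a sequence of ID laws that approaches
$Q^\delta_x$ as $\delta\to\infty$. In another direction, Zaitsev \cite{Za}
constructed a law on the line whose convolution powers stay at a positive total
variation distance from the ID laws. Since $(Q^\delta_0)^{*n}=Q^{n\delta}_0$,
Theorem \ref{th1} gives an example of this kind in path space, with the largest
possible distance for every $n$.

The proofs borrow several classical ideas. We use R\'enyi's mixing sequences
\cite{Re}, and weak limits of characters, as in Aldous's limit random measures
\cite{Al}. We also use Khinchin's additive functional $-\ln|\hat\mu|$, a chain
argument in the manner of Erd\H os \cite{Er}, and the stopping argument of
Hoffmann-J{\o}rgensen \cite{HJ}. The laws in part ii) of Theorem \ref{th2} are
matrix gamma laws of P\'erez-Abreu and Stelzer \cite{PS}.

Section 2 describes the mixing limits that an ID sequence can have on an event
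of probability greater than $1/e$. Theorem \ref{th1} is deduced in Section 3,
and Theorem \ref{th2} is proved in Section 4. Section 5 collects some
consequences. Two elementary facts are left to the Appendix.

\section{Mixing limits}
In this section $Z$ is an ID random element of $\R^\N$, and linear forms and
affine maps on $\R^\N$ depend on finitely many coordinates. We use the
L\'evy--It\^o representation of $Z$ (see \cite{Ro}). There are vectors
$b,h_1,h_2,\ldots$ in $\R^\N$, independent standard normal variables $g_j$, and
an independent Poisson process $\PP$ on $\R^\N\setminus\{0\}$ with
$\sigma$-finite intensity $\nu$, such that a version of $Z$ has coordinates
$$Z_l=b_l+\sum_jg_jh_{j,l}+\int y_l\,\big(\PP(dy)-1_{\{|y_l|\leq1\}}\nu(dy)\big).$$
We work with this version, on the space generated by $(g_j)$ and $\PP$.

The sets $E_p=\{y:\max_{l\leq p}|y_l|>1/p\}$ have finite $\nu$-measure and
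increase to $\R^\N\setminus\{0\}$. Let $\F_p$ be generated by $g_1,\ldots,g_p$
and the points of $\PP$ in $E_p$. The $\F_p$ increase and generate the whole
$\sigma$-field. Write
\begin{equation}\label{split}
Z=Z^{(p)}+\sum_{j\leq p}g_jh_j+\sum_{y\in\PP\cap E_p}y ,
\end{equation}
the points being counted with multiplicity. Then $Z^{(p)}$ is ID and independent
of $\F_p$. Its Gaussian covariance and its L\'evy measure are dominated by those
of $Z$.

Weak convergence of bounded functions will mean weak$^*$ convergence in
$L^\infty$. We say that a uniformly bounded sequence $f_k$ converges to $f$
{\it weakly on an event} $\Omega_0$ if $E[1_Af_k]\to E[1_Af]$ for every event
$A\subset\Omega_0$.

\begin{lem}\label{factor}
Let $\ell_k$ be linear forms and $c_k$ real numbers. Along a subsequence, the
following limits exist for all $p$ and $j$, the first three in the weak sense
(with respect to $\nu$ for $\chi$):
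$$e^{i(\ell_k(Z)+c_k)}\to\phi,\qquad e^{i(\ell_k(Z^{(p)})+c_k)}\to\phi^{(p)},$$
$$e^{i\ell_k(y)}\to\chi(y),\qquad \ell_k(h_j)\to\alpha_j\in[-\infty,\infty].$$
The variable $\phi^{(p)}$ is independent of $\F_p$ and, with the convention
$e^{i\alpha g}=0$ for $\alpha=\pm\infty$,
\begin{equation}\label{prod}
\phi=\phi^{(p)}\gamma^{(p)}\ \ \mbox{a.s.},\qquad
\gamma^{(p)}=\prod_{j\leq p}e^{i\alpha_jg_j}\prod_{y\in\PP\cap E_p}\chi(y).
\end{equation}
\end{lem}
{\bf Proof:} The $L^1$ spaces involved are separable, so weak compactness and a
diagonal extraction give the limits. The limit $\phi^{(p)}$ is a function of
$Z^{(p)}$. If $\alpha_j$ is infinite, $e^{i\ell_k(h_j)g_j}$ tends weakly to $0$
by the Riemann--Lebesgue lemma.

Condition on the number of points of $\PP$ in $E_p$. These points are then
independent, with law proportional to $\nu|_{E_p}$. By \eqref{split},
$e^{i(\ell_k(Z)+c_k)}$ is a product of functions of independent variables, and
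each factor converges weakly. The product converges weakly to the product of the
limits, because it suffices to test against product functions. $\Box$

\begin{prop}\label{mixing}
Let $L_k:\R^\N\to\R^d$ be affine maps, $\mu$ a probability on $\R^d$, and
$\Omega_0$ an event with $P(\Omega_0)>1/e$. Assume that, for each
$\theta\in\R^d$,
$$e^{i\langle\theta,L_kZ\rangle}\longrightarrow\hat\mu(\theta)
\quad\mbox{weakly on }\Omega_0 .$$
Then $\mu$ is ID. More precisely, $\mu$ is the weak limit of a sequence of ID
laws, each of which has its Gaussian covariance and its L\'evy measure dominated
by those of some $L_kZ$.
\end{prop}
{\bf Proof:} Let $\Gamma={\mathbb Q}^d$. A character of $\Gamma$ is a
homomorphism into the unit circle, not necessarily continuous. Apply Lemma
\ref{factor} to $\langle\theta,L_k\,\cdot\,\rangle$ for all $\theta\in\Gamma$,
along one subsequence, and index the limits by $\theta$. On $\Omega_0$ we have
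$\phi_\theta=\hat\mu(\theta)$.

Let $\Gamma_0$ be the set of rational points of a ball around $0$ on which
$|\hat\mu|\geq1/2$. It generates the group $\Gamma$. For $\theta\in\Gamma_0$ all
the $\alpha_{j,\theta}$ are finite, since otherwise $\phi_\theta=0$. It follows
that $\theta\mapsto\alpha_{j,\theta}$ is finite and additive on $\Gamma$.

\medskip
a) We first find a part of $\Omega_0$ on which the jumps contribute only phases.
Take summable weights $a_\theta>0$ and put
$$w(y)=-\sum_{\theta\in\Gamma_0}a_\theta\ln|\chi_\theta(y)|\in[0,\infty].$$
By \eqref{prod}, on $\Omega_0$,
$$-\sum_{\theta\in\Gamma_0}a_\theta\ln|\hat\mu(\theta)|
=V_p+\sum_{y\in\PP\cap E_p}w(y),$$
where $V_p\in[0,\infty]$ is independent of $\F_p$. The left side is a finite
constant. Apply (A.1) of the Appendix, conditionally on $V_p$, to the points of
$\PP$ in $E_p\cap\{w>0\}$. The probability that $\Omega_0$ occurs and that there
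is such a point is at most $1/e$. Letting $p\to\infty$, we find that
$$\Omega_1=\Omega_0\cap\{\PP\mbox{ has no point with }w>0\}$$
has positive probability.

On $\{w=0\}$ we have $|\chi_\theta|=1$ for $\theta\in\Gamma_0$. On a set of
finite measure, functions of modulus one which converge weakly to a function of
modulus one converge in $L^2$. We may therefore multiply these limits. Thus
$\theta\mapsto\chi_\theta(y)$ is a character of $\Gamma$ for $\nu$-almost every
$y$ with $w(y)=0$.

\medskip
b) Next we compare $\mu$ with the law $\mu_{p,k}$ of $L_kZ^{(p)}$. Since
$P(\Omega_1\,|\,\F_p)\to1_{\Omega_1}$, there are numbers $\eta_p\to0$ such that
the events
$$A_p=\{P(\Omega_1\,|\,\F_p)>1-\eta_p\}$$
have positive probability. Take $p$ large, so that $\eta_p<1$. On $A_p$ there is
almost surely no point of $\PP$ in $E_p\cap\{w>0\}$, so
$\theta\mapsto\gamma^{(p)}_\theta$ is a character. Moreover
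$$E[\phi_\theta\,|\,\F_p]=\gamma^{(p)}_\theta\,E\phi^{(p)}_\theta
=\gamma^{(p)}_\theta\lim_k\hat\mu_{p,k}(\theta),$$
and on $A_p$ the left side is within $2\eta_p$ of $\hat\mu(\theta)$. Choosing
one sample point in $A_p$, we obtain a non-random character $\gamma_p$ such that
\begin{equation}\label{rational}
\lim_k|\hat\mu(\theta)-\gamma_p(\theta)\hat\mu_{p,k}(\theta)|\leq2\eta_p,
\qquad\theta\in\Gamma .
\end{equation}

Now let $\theta$ be any point of $\R^d$. By independence,
$E[e^{i\langle\theta,L_kZ\rangle}\,|\,A_p]$ is the product of
$\hat\mu_{p,k}(\theta)$ and a number of modulus at most $1$. Since
$P(\Omega_0\,|\,A_p)\geq1-\eta_p$, the hypothesis gives
\begin{equation}\label{real}
\liminf_k|\hat\mu_{p,k}(\theta)|\geq|\hat\mu(\theta)|-2\eta_p,
\qquad\theta\in\R^d .
\end{equation}

\medskip
c) By \eqref{rational}, \eqref{real} and dominated convergence, we can choose
$k_p$ so that the laws $\mu_p=\mu_{p,k_p}$ satisfy
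$$\gamma_p\hat\mu_p\to\hat\mu\ \mbox{ on }\Gamma,\qquad
\int_{|\theta|\leq1}(|\hat\mu|-|\hat\mu_p|)^+\,d\theta\to0 .$$
By the second relation, on each ball of radius at most $1$ around $0$, the upper
limit of the average of $1-|\hat\mu_p|^2$ is at most the average of
$1-|\hat\mu|^2$. The truncation inequality for characteristic functions shows
that the symmetrizations of the $\mu_p$ are tight. Hence so are suitable
translates of the $\mu_p$.

Absorb these translations into the $\gamma_p$. Along a subsequence, $\mu_p$
converges to an ID law $\mu_\infty$ and $\gamma_p$ converges pointwise to a
character $\gamma$. Then $\hat\mu=\gamma\hat\mu_\infty$ on $\Gamma$. As
$\hat\mu_\infty$ has no zero, $\gamma$ extends to a continuous character of
$\R^d$. So $\mu$ is a translate of $\mu_\infty$. The laws $\mu_p$, translated
accordingly, have the required properties. $\Box$

\medskip
The next lemma deals with a random limit.

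\begin{lem}\label{positive}
Let $\ell_k$ and $\zeta$ be linear forms, and let $P(\Omega_0)>1/e$. Assume that
$e^{i\ell_k(Z)}\to e^{-\zeta(Z)}$ weakly on $\Omega_0$. Then the ID variable
$\zeta(Z)$ has no Gaussian part, and its L\'evy measure gives mass at most $1$
to $(-\infty,0)$.
\end{lem}
{\bf Proof:} Apply Lemma \ref{factor}. The $\alpha_j$ are finite, because
$\phi\neq0$ on $\Omega_0$. Put $w(y)=-\ln|\chi(y)|-\zeta(y)$. By \eqref{split}
and \eqref{prod},
$$-\ln|\phi|-\zeta(Z)=V_p-\sum_{j\leq p}g_j\zeta(h_j)+\sum_{y\in\PP\cap E_p}w(y),$$
where $V_p\in(-\infty,\infty]$ is independent of $\F_p$. The left side vanishes
on $\Omega_0$. A sum of independent terms, one of which is a non-degenerate
Gaussian, has no finite atom. Hence $\zeta(h_j)=0$ for all $j$.

On $\{\zeta<0\}$ we have $w>0$. Let $\lambda_p=\nu(E_p\cap\{\zeta<0\})$, and
condition on everything except the points of $\PP$ in this set. Then (A.1) gives
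$P(\Omega_0)\leq\max(e^{-\lambda_p},1/e)$. So $\lambda_p<1$ for every $p$. $\Box$

\section{Proof of Theorem \ref{th1}}
We only have to prove \eqref{main}, since the compound Poisson law of the
Introduction gives the upper bound on the distance. Write $Q=Q^\delta_x$, and
suppose that $D$ is ID with $\ac(D\,|\,Q)>1/e$.

Restricting paths to the dyadic multiples of $T$ identifies $\C$ with a Borel
subset of $\R^\N$. Let $Z$ have law $D$ and be represented as in Section 2. From
now on $Z_t$ denotes its value at time $t$. Choose a Borel set $S\subset\C$ such
that $D(S)>1/e$ and $D|_S\ll Q$, and put $\Omega_0=\{Z\in S\}$. Let $(\G_t)$ be
the canonical filtration of $\C$, completed under $Q$.

\begin{lem}\label{germ}
Let $0\leq t<T$ and $s_k\downarrow0$. Let $f_k$ be uniformly bounded Borel
functions on $\C$, with $f_k$ measurable for $\G_{t+s_k}$. If
$Q[f_k\,|\,\G_t]\to f$ almost surely, then $f_k(Z)\to f(Z)$ weakly on $\Omega_0$.
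\end{lem}
{\bf Proof:} The completed filtration of a Feller process is right-continuous
\cite[Chap.~III]{RY}. So any weak limit point of $f_k$ in $L^\infty(Q)$ is
$\G_t$-measurable. It equals its own conditional expectation given $\G_t$, which
is $f$. Thus $f_k\to f$ weakly in $L^\infty(Q)$. Finally, for an event
$A\subset\Omega_0$, the measure $P(A\cap\{Z\in\cdot\})$ has a density with
respect to $Q$. $\Box$

\medskip
Let $\bar M\in\Sy_2$ denote the upper left $2\times2$ block of $M\in\Sy_m$, and
let $t_k=2^{-k}T$, $k\geq1$. On $\Sy_2$ we use the coordinates
$$y=\begin{pmatrix}y_0+y_1&y_2\\ y_2&y_0-y_1\end{pmatrix},\qquad
\|y\|^2=y_0^2+y_1^2+y_2^2 .$$
Each coordinate is of the form $\frac12\tr(\Theta y)$ with $\Theta^2=I_2$.

\subsection{The case $\bar x=0$}
By \eqref{cf}, the law $\mu$ of $\bar X_{t_k}/t_k$ under $Q$ is the $2\times2$
Wishart law of dimension $\delta$, for every $k$. Lemma \ref{germ}, with $t=0$,
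shows that Proposition \ref{mixing} applies to $L_kZ=\bar Z_{t_k}/t_k$. So $\mu$
is ID, which contradicts L\'evy's theorem \cite{Le}.

We recall a proof of that theorem, since the second case adapts it. An ID law on
$\Sy_2^+$ has no Gaussian part, and its jumps lie in $\Sy_2^+$, where
$y_1^2+y_2^2\leq y_0^2$. Hence $\var y_1+\var y_2\leq\var y_0$. Under $\mu$, the
three variances are all equal to $\delta$.

\subsection{The case $\bar x\neq0$}
Here the limit at time $0$ is Gaussian, hence ID. The contradiction will come
from the jumps that are available to build it. Formula \eqref{cf} gives
\begin{equation}\label{clt}
\lim_{s\to0}E\exp\big(i\tr[\Theta(X_s-x)]/\sqrt s\big)=\exp(-2\tr(x\Theta^2)).
\end{equation}

a) We show that, up to a bounded mass, the jumps of $\bar Z_t$ lie in a cone
slightly larger than $\Sy_2^+$. Let $t<T$ be a dyadic multiple of $T$, let $v$
be a unit vector of $\R^m$, and put
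$$\ell_k(X)=v'(X_{t+t_k}-X_t)v/\sqrt{t_k}$$
for large $k$. By the Markov property and \eqref{clt} with $\Theta=vv'$,
$$Q[e^{i\ell_k(X)}\,|\,\G_t]\longrightarrow e^{-2v'X_tv}.$$
By Lemmas \ref{germ} and \ref{positive}, $v'Z_tv$ has no Gaussian part, and its
negative jumps have L\'evy mass at most $1$.

Apply this to the six vectors $v_j=(\cos\frac{j\pi}6,\sin\frac{j\pi}6,0,\ldots,0)'$,
$0\leq j\leq5$. If $y=\bar M$, then
$$v_j'Mv_j=y_0+y_1\cos\frac{j\pi}3+y_2\sin\frac{j\pi}3 .$$
These six forms span the dual of $\Sy_2$. When they are all non-negative,
$(y_1,y_2)$ lies in a regular hexagon of inradius $y_0$ centred at $0$, so that
$$H(y):=\tfrac43\,y_0^2-y_1^2-y_2^2\geq0 .$$
Therefore $\bar Z_t$ has no Gaussian part, and its L\'evy measure gives mass at
most $6$ to $\{H<0\}$. Both properties are unchanged by translations and
dilations.

\medskip
b) Let $L_kZ=(\bar Z_{t_k}-\bar x)/\sqrt{t_k}$. By \eqref{clt} and Lemma
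\ref{germ}, Proposition \ref{mixing} applies, and $\mu$ is a centred Gaussian
law under which $y_0$, $y_1$ and $y_2$ each have variance $\tr\bar x$. Hence
$$\int H\,d\mu=-\tfrac23\tr\bar x<0 .$$
By Proposition \ref{mixing} and step a), $\mu$ is a limit of ID laws without
Gaussian part, whose L\'evy measures satisfy $\nu_p(H<0)\leq6$. The convergence
criterion for ID laws \cite[Theorem 8.7]{Sa} gives
$$\lim_{r\to0}\limsup_{p\to\infty}
\Big|\int_{\|y\|\leq r}H\,d\nu_p-\int H\,d\mu\Big|=0 .$$
But $H(y)\geq-\|y\|^2$, so $\int_{\|y\|\leq r}H\,d\nu_p\geq-6r^2$. This forces
$\int H\,d\mu\geq0$, a contradiction. $\Box$

\section{Proof of Theorem \ref{th2}}
The function $K$ is the Legendre transform of
$\Lambda(\Theta)=-\frac\delta2\ln\det(I_m-2\Theta)$, which is taken to be
infinite unless $I_m-2\Theta$ is positive definite. In this section $|\cdot|$ is
the Hilbert--Schmidt norm, and $E_u$ is the average over a uniform unit vector
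$u$ of $\R^m$.

\subsection{The lower bound}
If $aI\leq J\leq bI$, then $J$ is good. By the contraction principle, the ID
marginals at time $1$ satisfy an LDP with a rate function between $aK$ and $bK$.
So it is enough to treat laws on $\Sy_m$.

Take $\epsilon=n^{-1/2}$ with $n$ an integer. Realize the $n$-th law as the
value at time $1$ of a L\'evy process $(Z^n_s)_{s\geq0}$ with L\'evy measure
$\nu_n$. We call a sequence $\pi_n$ {\it negligible} if
$n^{-1}\ln\pi_n\to-\infty$. Let
$$\rho(z)=\max(0,-\lambda_{\min}(z)).$$
This function is subadditive, and $\rho(z)\leq|z|$. Since $J=\infty$ outside
$\Sy_m^+$, the sequence $\pi_n=P(\rho(Z^n_1)\geq1)$ is negligible.

\medskip
a) We first modify the laws so that their Laplace transforms can be used. The
laws of the $Z^n_1$ are tight, because $J$ is good. The map
$(s,\mu)\mapsto\mu^{*s}$ is jointly continuous on ID laws. So there is an $R$
such that $P(|Z^n_s|>R)\leq1/4$ for all $s\leq1$ and all $n$.

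Let $\lambda_n=\nu_n(\rho>R+1)$. Split off from $Z^n_1$ an independent compound
Poisson variable, with jumps in $\{\rho>R+1\}$ and total rate
$\min(\lambda_n,1/4)$. The remainder has norm at most $R$ with probability at
least $1/2$. If this happens and there is exactly one split-off jump, then
$\rho(Z^n_1)\geq1$. Therefore
$$\pi_n\geq\tfrac12e^{-1/4}\min(\lambda_n,1/4),$$
and $\lambda_n$ is negligible. Delete from $Z^n$ all the jumps with $\rho>R+1$,
keeping the notation. The process on $[0,1]$ changes with negligible
probability. So the LDP still holds, the new $\pi_n$ is negligible, and
$P(|Z^n_s|>R)\leq1/2$ for $s\leq1$ and large $n$.

Let $\tau$ be the first time at which $\rho(Z^n_s)>R+1$. Then
$R+1\leq\rho(Z^n_\tau)\leq2R+2$. On $\{\tau\leq1\}$ we have
$\rho(Z^n_1)\geq\rho(Z^n_\tau)-|Z^n_1-Z^n_\tau|$, so the strong Markov property
gives $P(\tau\leq1)\leq2\pi_n$. Restarting at $\tau$ and using subadditivity, we
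obtain by induction
$$P\Big(\sup_{s\leq1}\rho(Z^n_s)>k(2R+2)\Big)\leq(2\pi_n)^k,\qquad k\geq1 .$$
It follows that $\limsup_n n^{-1}\ln E\,e^{cn\rho(Z^n_1)}<\infty$ for every $c>0$.

For $\Theta\in\Sy_m^+$ we have $-\tr(\Theta z)\leq\rho(z)\tr\Theta$. Hence
Varadhan's lemma \cite[Theorem 4.3.1]{DZ} applies, and
\begin{equation}\label{var}
-\frac1n\ln E\,e^{-n\tr(\Theta Z^n_1)}\longrightarrow
\Psi(\Theta):=\inf_M\{\tr(\Theta M)+J(M)\}.
\end{equation}
The inequalities $aK\leq J\leq bK$ give
\begin{equation}\label{sandwich}
\frac{a\delta}2\ln\det\Big(I_m+\frac{2\Theta}a\Big)\leq\Psi(\Theta)\leq
\frac{b\delta}2\ln\det\Big(I_m+\frac{2\Theta}b\Big).
\end{equation}

\medskip
b) We show that $\Psi$ is the Laplace exponent of an ID law on $\Sy_m^+$. The
matrices $W_n=nZ^n_{1/n}$ are ID, and \eqref{var} says that
$$E\,e^{-\tr(\Theta W_n)}\to e^{-\Psi(\Theta)}\leq1,\qquad\Theta\in\Sy_m^+ .$$
In particular $e^{-\tr(\Theta W_n)}$ is bounded in $L^2$ for large $n$.

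Fix $v\in\R^m$ and let $\xi_n=v'W_nv$. For $\eta>0$, Markov's inequality gives
$\limsup_n P(\xi_n<-\eta)\leq e^{-s\eta}$ for all $s>0$. So the negative part of
$\xi_n$ tends to $0$ in probability, and
$E\,e^{-s\xi_n^+}\to e^{-\Psi(svv')}$. This limit tends to $1$ as $s\to0$, by
\eqref{sandwich}. Thus $\xi_n$ is tight, with non-negative limit points.

Consequently $W_n$ is tight. Any limit point $W$ is ID, takes values in
$\Sy_m^+$, and has Laplace transform $e^{-\Psi}$. A non-negative ID variable has
no Gaussian part and no negative jumps, is of finite variation, and has a
non-negative drift \cite[Theorem 24.11]{Sa}. Applying this to each $v'Wv$, we get
\begin{equation}\label{bern}
\Psi(\Theta)=\tr(\Theta c)+\int_{\Sy_m^+}\big(1-e^{-\tr(\Theta y)}\big)\,\nu(dy)
\end{equation}
for a matrix $c\in\Sy_m^+$ and a measure $\nu$. The logarithmic bound
\eqref{sandwich} forces $c=0$.

\medskip
c) Let $y\in\Sy_m^+$, and let $v$ be a unit eigenvector for its largest
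eigenvalue. Then $u'yu\geq(u'v)^2\tr y/m$. So, for $\eta>0$, the inequality
$u'yu\geq\eta\tr y$ holds with probability at least
$\omega(\eta):=P(u_1^2\geq m\eta)$. By \eqref{bern},
$$E_u\Psi(s\,uu')\geq\omega(\eta)\,\Psi(s\eta I_m),\qquad s>0 .$$
With \eqref{sandwich}, this yields
$$b\ln(1+2s/b)\geq\omega(\eta)\,ma\ln(1+2s\eta/a).$$
Divide by $\ln s$ and let $s\to\infty$ to obtain $b\geq\omega(\eta)\,ma$.
Finally, $\omega(\eta)\to1$ as $\eta\to0$. This proves part i). $\Box$

\subsection{The upper bound}
Let $W$ be the sum of the matrices $r\,uu'$ over the points $(r,u)$ of a Poisson
process whose intensity is the product of $\frac{m\delta}2e^{-r/2}\,dr/r$ on
$(0,\infty)$ and the uniform probability on the sphere. Then $W$ is ID, takes
values in $\Sy_m^+$, and
$$\Lambda_0(\Theta):=\ln E\,e^{\tr(\Theta W)}
=-\frac{m\delta}2\,E_u\ln(1-2u'\Theta u)$$
if $I_m-2\Theta\in\Sy_m^+$, while $\Lambda_0(\Theta)=\infty$ otherwise.

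The mean of $\lceil\epsilon^{-2}\rceil$ independent copies of $W$ is ID. By
Cram\'er's theorem \cite[Corollary 6.1.6]{DZ}, it satisfies an LDP with speed
$\epsilon^2$ and good rate function $J=\Lambda_0^*$.

In a basis where $\Theta$ is diagonal, with entries $\theta_j<1/2$, concavity
gives $\ln(1-2u'\Theta u)\geq\sum_ju_j^2\ln(1-2\theta_j)$. Hence
$\Lambda_0\leq\Lambda$, and $J\geq K$.

For the other inequality, we may assume that $M$ is diagonal and positive
definite. Write its entries as $\delta t\beta_j$, with $t>0$ and
$\sum_j\beta_j=m$. By (A.2) of the Appendix, there is a positive probability
density $p$ on the sphere such that
$$m\,E_u[p(u)\,uu']={\rm diag}(\beta_1,\ldots,\beta_m),\qquad
E_u\ln p(u)\geq\sum_j\ln\beta_j .$$
Put $f=tp$, so that $M=m\delta\,E_u[f\,uu']$. If $\Lambda_0(\Theta)<\infty$, then
$z=1-2u'\Theta u$ is almost surely positive. Since $\ln(zf)\leq zf-1$,
$$\tr(\Theta M)-\Lambda_0(\Theta)=\frac{m\delta}2\,E_u[(1-z)f+\ln z]
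\leq\frac{m\delta}2\,E_u\kappa(f).$$
Now $\kappa(t)\geq0$, so
$$E_u\kappa(f)=\kappa(t)-E_u\ln p\leq m\kappa(t)-\sum_j\ln\beta_j
=\sum_j\kappa(t\beta_j)=\frac2\delta K(M).$$
Taking the supremum over $\Theta$ gives $J(M)\leq mK(M)$. $\Box$

\section{Some consequences}
\subsection{Changes of measure}
The bound \eqref{main} depends only on the null sets of $Q^\delta_x$.

\begin{prop}
Under the assumptions of Theorem \ref{th1}, let $Q$ be any probability which is
absolutely continuous with respect to $Q^\delta_x$. Then the total variation
distance from $Q$ to the ID laws is $1-1/e$. In particular, $Q$ is not ID.
\end{prop}
{\bf Proof:} For every ID law $D$, we have
$\ac(D\,|\,Q)\leq\ac(D\,|\,Q^\delta_x)\leq1/e$. $\Box$

\medskip
\noindent
This covers every Girsanov change of drift. After scaling, it covers the tilted
laws of \cite[Section 3.2]{DM}, and the law of $X^\epsilon$ conditioned on any
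event of positive probability.

\subsection{Stationary sequences}
Proposition \ref{mixing} is not specific to matrices, and needs no moment
assumption.

\begin{prop}
Let $Q$ be the law of a stationary sequence $(Y_k)_{k\geq1}$ in $\R^d$ with a
trivial tail $\sigma$-field. If the law of $Y_1$ is not ID, then the total
variation distance from $Q$ to the ID laws on $(\R^d)^\N$ is $1-1/e$.
\end{prop}
{\bf Proof:} Let $\mu$ be the law of $Y_1$. A weak limit point of
$e^{i\langle\theta,Y_k\rangle}$ in $L^\infty(Q)$ is measurable for the tail
$\sigma$-field, so it is the constant $\hat\mu(\theta)$. Suppose that
$\ac(D\,|\,Q)>1/e$ for an ID law $D$, and define $\Omega_0$ as in Section 3.
Then Proposition \ref{mixing} applies to the coordinate maps, and $\mu$ is ID.
$\Box$

\medskip
\noindent
So, for any probability $\mu$ on $\R^d$, the distance from $\mu^{\otimes\N}$ to
the ID laws is either $0$ or $1-1/e$.

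\section{Appendix}
{\bf (A.1) On the atoms of a Poisson sum.}

\medskip
\noindent
Let $\PP$ be a Poisson process of finite total intensity $\lambda$. Let $w$ be a
measurable function with values in $(0,\infty]$, and put
$\Sigma=\sum_{y\in\PP}w(y)$. For every real $c$,
$$P(\PP\neq\emptyset,\ \Sigma=c)\leq1/e,\qquad
P(\Sigma=c)\leq\max(e^{-\lambda},1/e).$$
Indeed, write $\Sigma=w(y_1)+\cdots+w(y_N)$, where the $y_j$ are i.i.d. and $N$
is an independent Poisson variable. The partial sums increase strictly as long
as they are finite. So, given the $y_j$, at most one index $k\geq1$ has partial
sum $c$. For such an index, $P(N=k)\leq k^ke^{-k}/k!\leq1/e$. This proves the
first bound. The second follows, because $\Sigma=0$ exactly when $\PP$ is empty.

\bigskip
\noindent
{\bf (A.2) On a density on the sphere.}

\medskip
\noindent
Let $u$ be uniform on the unit sphere of $\R^n$, and let
$\beta_1,\ldots,\beta_n>0$ have sum $n$. We construct a positive probability
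density $p$, which depends only on $u_1^2,\ldots,u_n^2$, such that
\begin{equation}\label{dens}
nE[p(u)u_j^2]=\beta_j\ \ (1\leq j\leq n),\qquad
E\ln p(u)\geq\sum_j\ln\beta_j .
\end{equation}
The off-diagonal entries of $E[p(u)uu']$ then vanish by symmetry. For $n=1$,
take $p=1$. From now on $n\geq2$.

\medskip
a) The variable $U=u_1^2$ has the beta law with parameters $\frac12$ and
$\frac{n-1}2$. For $y\geq0$, put
$$G=\frac1{1+yU},\qquad h(y)=EG,\qquad p_y(U)=\frac G{h(y)},\qquad
q(y)=E[p_y(U)\,U].$$
Then $h=1/(1+yq)$ and $q(0)=1/n$. A dot will denote the derivative in $y$. The
number $-\dot q$ is the covariance, under the density $p_y$, of the increasing
functions $U$ and $U/(1+yU)$. So $\dot q\leq0$ and $q\leq1/n$. We claim that
\begin{equation}\label{key}
1-nq-(n-1)yq^2\geq0 .
\end{equation}

An integration by parts against the beta density gives
$E[(1-nU)G]=2yE[U(1-U)G^2]$. Substitute the identities
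$$yUG=1-G,\qquad y(1-U)G=(1+y)G-1,\qquad EG^2=h+y\dot h .$$
The result is
$$2y(1+y)\dot h=(n-2)(1-h)-yh .$$
Now let
$$\Delta=(1+y)h^2+(n-2)h-(n-1)=yh^2\big(1-nq-(n-1)yq^2\big).$$
From the equation for $h$,
$$2y(1+y)\dot\Delta=(n-2)\big((n+y)h-n-2\Delta\big)
=(n-2)\big(yh(1-nq)-2\Delta\big).$$
So $\dot\Delta\geq0$ wherever $\Delta<0$. As $\Delta(0)=0$, we conclude that
$\Delta\geq0$, which proves \eqref{key}. In particular $q(y)\to0$ as
$y\to\infty$, and $q$ takes every value in $(0,1/n]$.

\medskip
b) We next show that
\begin{equation}\label{onestep}
E\ln p_y(U)\geq\ln(nq)+(n-1)\ln\frac{n(1-q)}{n-1}.
\end{equation}
The left side equals $\ln(1+yq)-E\ln(1+yU)$. Both sides vanish at $y=0$, and
their derivatives are respectively
$$\dot q\,\frac y{1+yq}\qquad\mbox{and}\qquad\dot q\,\frac{1-nq}{q(1-q)} .$$
Inequality \eqref{key} says exactly that
$\frac y{1+yq}\leq\frac{1-nq}{q(1-q)}$. Since $\dot q\leq0$, \eqref{onestep}
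follows.

\medskip
c) Reorder the $\beta_j$ so that $\beta_1\leq1$, and choose $y$ with
$q=q(y)=\beta_1/n$. Write $u=(u_1,\sqrt{1-U}\,\tilde u)$, where $\tilde u$ is
uniform on the unit sphere of $\R^{n-1}$ and independent of $u_1$. The numbers
$$\tilde\beta_j=\frac{n-1}{n(1-q)}\,\beta_j,\qquad2\leq j\leq n,$$
have sum $n-1$. Let $\tilde p$ be the density associated with them by the
induction hypothesis, and set $p(u)=p_y(U)\,\tilde p(\tilde u)$. By
independence, $p$ has the moments required in \eqref{dens}. By \eqref{onestep},
$$E\ln p\geq\ln\beta_1+(n-1)\ln\frac{n(1-q)}{n-1}+\sum_{j\geq2}\ln\tilde\beta_j
=\sum_{j=1}^n\ln\beta_j .\qquad\Box$$

\end{document}
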